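# Solving the L-BFGS trust-region subproblem to relative accuracy in a data-independent number of real operations

Claude

*Autonomous unpublished manuscript*

We consider the trust-region subproblem in $n$ variables whose matrix results from $m$ BFGS updates of a multiple of the identity. The memory $m$ is arbitrary, the matrix may be indefinite, and the hard case is allowed. We compute a feasible step that attains at least the fraction $1-\epsilon$ of the optimal model decrease in $O(mn+m^3+m\log(2m)\log\log(4/\epsilon))$ operations, provided that the inner products of the stored vectors are carried over between iterations. The operations are exact arithmetic, square roots and comparisons on real numbers. The implied constant is absolute, and no eigenvalue routine is assumed. We also prove that order $\log\log(1/\epsilon)$ operations are necessary as $\epsilon\to0$, even for one update in two variables. Hence, for fixed $m$, the count is optimal up to a constant factor.

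**Keywords:** trust region; nearly exact method; L-BFGS method; hard case; arithmetic complexity; lower bounds

**AMS Subject Classification:** 90C06; 90C30; 90C60; 65F15

## 1. Introduction

Trust-region algorithms minimize a smooth function by repeatedly minimizing a quadratic model over a ball [9]. Each trial step is an approximate solution of the trust-region subproblem (TRS)

$$\min_{d\in\mathbb R^n}\ \phi(d)=g^Td+\tfrac12d^TBd,\qquad\text{s.t. }\|d\|\le\Delta,\tag{1}$$

where $g$ is the gradient, $B$ is a symmetric approximate Hessian and $\Delta>0$ is the radius. We denote by $\delta^*=\phi(0)-\min_{\|d\|\le\Delta}\phi(d)$ the optimal decrease.

The method of Moré and Sorensen [15] factorizes $B+\lambda I$ for several values of $\lambda$, which is impractical for large $n$. Apostolopoulou, Sotiropoulos and Pintelas [2] avoided these factorizations for possibly indefinite L-BFGS matrices with $m=1$ or $2$ stored pairs. They expressed the eigenvalues and the shifted inverses in closed form and found $\lambda$ by Newton's method. Their main theorem [2, Theorem 5.2], stated for uniformly bounded matrices, gives

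$$\phi(0)-\phi(d)\ge\tfrac18\|g\|\min\{\Delta,\|g\|/\|B\|\}.\tag{2}$$

The right-hand side may be an arbitrarily small part of $\delta^*$, and the theorem does not bound the work.

Nearly exact solvers for arbitrary $m$ were later given by Erway and Marcia [10] and by Burdakov, Gong, Zikrin and Yuan [5]. Brust, Erway and Marcia [3] extended the latter approach to indefinite limited-memory SR1 matrices. The methods of [3,5] use the spectral decomposition of a matrix of order $O(m)$, followed by a convergent Newton iteration. They do not bound the work needed to obtain a feasible step with

$$\phi(0)-\phi(d)\ge(1-\epsilon)\,\delta^*.\tag{3}$$

For general matrices, Ye [21,22] combined bisection with Newton's method and obtained $O(\log\log(R/\epsilon))$ iterations of cost $O(n^3)$, where $R$ depends on the data. The TRS can also be reduced to an eigenvalue problem [1], and eigenvalues can be approximated in $O(n^3+n\log^2n\log\log(1/\epsilon))$ operations [16]. Hazan and Koren [14] use a number of matrix–vector products that grows like $\epsilon^{-1/2}$, up to logarithms. These tolerances are absolute, or relative to the size of the data. They do not give (3) at a data-independent cost, since $\delta^*$ can be arbitrarily small compared with the data. For example, $B=\operatorname{diag}(1,-t)$, $g=(t,0)^T$ and $\Delta=1$ give $\delta^*\le t$ for $0<t\le1$. For positive definite $B$, Yuan [23] proved that truncated conjugate gradients attain (3) with $\epsilon=1/2$.

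Our purpose is to replace (2) by (3), for every $m$ and without any assumption on the signs or sizes of the eigenvalues, using

$$O\big(mn+m^3+m\log(2m)\,\ell\big)\ \text{operations},\qquad \ell=\log_2\log_2(4/\epsilon).\tag{4}$$

The implied constant is absolute. To our knowledge, no data-independent bound for (3) was previously known for indefinite matrices. The method estimates $\delta^*$ by a finite elimination process. It then locates the smallest eigenvalue by a recursion whose cost does not depend on eigenvalue gaps. We also show that the dependence on $\epsilon$ in (4) is the best possible.

Section 2 collects two estimates for the TRS, and Section 3 reduces the updated matrix to a small tridiagonal one. The step is constructed in Section 4. Section 5 contains the algorithm and the main theorem, Section 6 the lower bound, and Section 7 our conclusions.

*Notation.* We use $\|\cdot\|$ for the Euclidean norm and write $X\ge0$ ($X>0$) if the symmetric matrix $X$ is positive semidefinite (definite). Its smallest eigenvalue is $\lambda_1(X)$, and $\nu(X)=\max\{0,-\lambda_1(X)\}$, with $\nu=0$ for the empty matrix. An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. All constants in $O(\cdot)$ are absolute unless otherwise stated.

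## 2. The subproblem

We shall reduce (1) to a problem

$$\min_{x\in\mathbb R^r}\ q(x)=b^Tx+\tfrac12x^TAx,\qquad\text{s.t. }\|x\|\le1,\tag{5}$$

with the same optimal value $-\delta^*$. When $A+\lambda I>0$, put $x(\lambda)=-(A+\lambda I)^{-1}b$. The norm of $x(\lambda)$ is nonincreasing and tends to zero. Define

$$\lambda^*=\inf\{\lambda>\nu(A):\ \|x(\lambda)\|\le1\}.$$

If $\lambda>\lambda^*$, then $A+\lambda I>0$ and $\|x(\lambda)\|\le1$. If $0\le\lambda<\lambda^*$ and $A+\lambda I>0$, then $\|x(\lambda)\|>1$.

The first estimate is essentially due to Moré and Sorensen [15].

**Lemma 2.1** *If $\lambda\ge0$, $A+\lambda I>0$ and $\|x\|\le1$, then*

$$q(x)+\delta^*\le\tfrac12(x-x(\lambda))^T(A+\lambda I)(x-x(\lambda))+\tfrac12\lambda(1-\|x\|^2).\tag{6}$$

*Proof* The right-hand side equals $q(x)+c$, where $c$ does not depend on $x$. It is nonnegative on the unit ball, so $\delta^*\le c$. ∎

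The second estimate uses the matrix

$$M=\begin{pmatrix}0&b^T\\ b&A\end{pmatrix}.\tag{7}$$

Bordered matrices of this kind, with a variable corner entry, underlie the method of Rendl and Wolkowicz [18].

**Lemma 2.2** *We have $\tfrac12\nu(M)\le\delta^*\le\nu(M)$ and $\nu(A)\le\lambda^*\le2\nu(M)$.*

*Proof* The quadratic form of $M$ at $(1,x)$ is $2q(x)$. For $\|x\|\le1$ it is at least $-2\nu(M)$, so $\delta^*\le\nu(M)$. At a unit vector $(\alpha,u)$, the form is

$$2\alpha b^Tu+u^TAu\ge-2|b^Tu|+u^TAu=2\min\{q(u),q(-u)\}\ge-2\delta^*.$$

Hence $\nu(M)\le2\delta^*$.

Suppose that $\lambda>\nu(A)$ and $\|x(\lambda)\|>1$. For $u=x(\lambda)/\|x(\lambda)\|$,

$$q(u)=-\big(\|x(\lambda)\|-\tfrac12\big)u^T(A+\lambda I)u-\tfrac12\lambda\le-\tfrac12\lambda,$$

and thus $\lambda\le2\delta^*\le2\nu(M)$. Since $\nu(A)\le\nu(M)$, every $\lambda>2\nu(M)$ belongs to the set defining $\lambda^*$. The inequality $\nu(A)\le\lambda^*$ holds by definition. ∎

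## 3. The updated matrix

Let $m\ge1$ and $B^{(0)}=\sigma I$ with $\sigma\ne0$. The L-BFGS matrix $B=B^{(m)}$ is given by

$$B^{(i)}=B^{(i-1)}-\frac{B^{(i-1)}s_is_i^TB^{(i-1)}}{s_i^TB^{(i-1)}s_i}+\frac{y_iy_i^T}{s_i^Ty_i},\qquad i=1,\dots,m.\tag{8}$$

We assume only that the denominators are nonzero. The scalar $\sigma$ may change at every iteration, as does the spectral choice $\sigma=s^Ty/s^Ts$ of [2].

Put $\Psi=[g,s_1,y_1,\dots,s_m,y_m]$ and $G=\Psi^T\Psi$. At most three columns of $\Psi$ are new at each trust-region iteration, so $G$ can be kept up to date in $O(mn)$ operations. We therefore regard $G$ as available. For an isolated subproblem, forming it costs $O(m^2n)$ operations.

### 3.1 *Reduction to tridiagonal form*

The next lemma combines the implicit orthonormal basis of [5] with a tridiagonal subproblem, as used in [12].

**Lemma 3.1** *There is a matrix $Z\in\mathbb R^{n\times r}$, $r\le2m+2$, with orthonormal columns, such that $T=Z^TBZ$ is tridiagonal and the range of $Z$ contains both $g$ and a solution of (1). In $O(m^3)$ operations one can compute $T$, $Z^Tg$ and a representation of $Z$ with which a product $Zx$ costs $O(mn+m^2)$ operations.*

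*Proof* Let $\mathcal V$ be the range of $\Psi$. The Cholesky process applied to $G$, omitting zero pivots, selects a maximal independent set of columns $\Psi_J$ and gives $\Psi_J^T\Psi_J=LL^T$. The columns of $Q=\Psi_JL^{-T}$ form an orthonormal basis of $\mathcal V$. We do not form $Q$.

If $\mathcal V\ne\mathbb R^n$, the first $\min\{n,2m+2\}$ rows of $\Psi$ are linearly dependent. Gaussian elimination on them gives, in $O(m^3)$ operations, a unit vector $u_0\perp\mathcal V$ supported on these coordinates. In this case we append $u_0$ to $Q$.

By induction, each symmetric matrix $B^{(i)}-\sigma I$ has its range in $\mathcal V$ and vanishes on $\mathcal V^\perp$. Therefore the matrices $Q^TB^{(i)}Q$ obey (8) with the vectors $Q^Ts_i$ and $Q^Ty_i$. These vectors and $Q^Tg$ are obtained from $G$ by triangular solves. Thus $Q^TBQ$ costs $O(m^3)$ operations, as does its Householder reduction $T=U^T(Q^TBQ)U$. We take $Z=QU$.

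Finally, if $d=v+z$ with $v\in\mathcal V$ and $0\ne z\perp\mathcal V$, then $\phi(d)=\phi(v)+\frac12\sigma\|z\|^2$. Replacing $z$ by $\|z\|u_0$ changes neither $\|d\|$ nor $\phi(d)$. ∎

Consequently, $d=\Delta Zx$ reduces (1) to (5), with $A=\Delta^2T$ and $b=\Delta Z^Tg$.

### 3.2 *The size of the negative curvature*

By Lemma 2.2, an estimate of $\nu(M)$ is an estimate of $\delta^*$. We obtain one by eliminating large positive pivots, an idea used by Forsgren, Gill and Murray [11] to find directions of negative curvature. The estimate loses an exponential factor, but only the double logarithm of this factor will enter the operation count.

**Lemma 3.2** *For a symmetric tridiagonal matrix $X$ of order $r+1$, one can compute in $O(r^2)$ operations a number $\mu\ge0$ such that*

$$\frac{\mu}{2\cdot9^r}\le\nu(X)\le3\mu.\tag{9}$$

*Proof* Let $\mu$ denote the largest modulus of an entry of the current matrix, with $\mu=0$ if it is empty. As long as $\mu>0$ and some diagonal entry $\pi$ satisfies $\pi\ge\mu/2$, replace the matrix by the Schur complement of $\pi$ and recompute $\mu$. The two neighbours of the deleted index become adjacent, so the matrix stays tridiagonal. Each elimination, including the search, costs $O(r)$ operations.

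Consider one elimination, from $Y$ to $S$. Let $c$ be the pivot column without its diagonal entry. It has at most two nonzero entries, so $\|c/\pi\|^2\le8$. With the pivot coordinate placed first, the quadratic form of $Y$ at $(\alpha,u)$ is

$$\pi(\alpha+c^Tu/\pi)^2+u^TSu.$$

This shows that $\nu(Y)\le\nu(S)$. Taking $\alpha=-c^Tu/\pi$ gives $u^TSu\ge-9\nu(Y)\|u\|^2$, so $\nu(S)\le9\nu(Y)$.

If the process ends with $\mu=0$, then $\nu(X)=0$ and (9) holds. Otherwise at most $r$ eliminations were made, and all diagonal entries of the final matrix $S$ are less than $\mu/2$. Hence either some $S_{ii}=-\mu$, or $|S_{ij}|=\mu$ for some $i\ne j$. In the latter case, one of the vectors $(e_i\pm e_j)/\sqrt2$ has Rayleigh quotient less than $-\mu/2$. In both cases $\mu/2\le\nu(S)\le\|S\|\le3\mu$, and (9) follows. ∎

## 4. The step computing function

Throughout this section, $A$ is tridiagonal of order $r$, and $\eta$ and $R$ are given numbers with $0<4\eta\le R$ and $\lambda^*<R$.

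### 4.1 *The scalar equations*

All our scalar equations involve functions $\psi\in C^2(0,\infty)$ such that

$$0\le\xi\psi''(\xi)\le-3\psi'(\xi)\quad(\xi>0),\qquad\psi(R)\le0.\tag{10}$$

Such a function is convex and nonincreasing. Put $\xi^*=\inf\{\xi>0:\psi(\xi)\le0\}$. We follow Ye [22] in using geometric bisection and then Newton's method.

**Procedure 4.1** *Approximate $\xi^*$.*

1. If $\psi(\eta)\le0$, return $2\eta$. Otherwise set $\xi\leftarrow\eta$ and $\xi_U\leftarrow R$.
2. While $\xi_U>4\xi/3$, compute $\zeta=\sqrt{\xi\xi_U}$, and set $\xi\leftarrow\zeta$ if $\psi(\zeta)>0$ and $\xi_U\leftarrow\zeta$ otherwise.
3. While $\psi(\xi+\eta)>0$, set $\xi\leftarrow\xi-\psi(\xi)/\psi'(\xi)$.
4. Return $\xi+2\eta$.

**Lemma 4.2** *Under (10), Procedure 4.1 returns $\hat\xi\in(\xi^*,\xi^*+2\eta]$ after $O(\log_2\log_2(R/\eta))$ evaluations of $\psi$ and $\psi'$ and further operations.*

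*Proof* The case $\psi(\eta)\le0$ is clear. Otherwise $\psi(\xi^*)=0$. Each bisection halves $\ln(\xi_U/\xi)$, so within the stated count we reach $\xi_0<\xi^*\le4\xi_0/3$.

If a Newton step is taken from $\xi_j$, then $\xi_j<\xi^*$. Convexity gives $\psi'(\xi_j)<0$ and $\xi_j<\xi_{j+1}\le\xi^*$. Since $|\psi'|$ is nonincreasing, Taylor's formula and (10) give, for some $\zeta\in(\xi_j,\xi^*)$,

$$\xi^*-\xi_{j+1}=\frac{\psi''(\zeta)}{2|\psi'(\xi_j)|}(\xi^*-\xi_j)^2\le\frac{3}{2\xi_0}(\xi^*-\xi_j)^2.$$

Thus $e_j=3(\xi^*-\xi_j)/(2\xi_0)$ satisfies $e_0\le1/2$ and $e_{j+1}\le e_j^2$. It follows that $\xi^*-\xi_j\le R\,2^{-2^j}$. The loop stops exactly when $\xi^*-\xi_j\le\eta$, which proves both assertions. ∎

### 4.2 *Computation of the smallest eigenvalue and the multiplier*

We use the splitting of the divide-and-conquer eigenvalue method [13], but retain only one number from each half. This number places all poles of the next scalar equation at or to the left of the origin. Condition (10) then holds however closely the eigenvalues cluster.

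**Lemma 4.3** *A number $a$ with $\nu(A)<a\le\nu(A)+2r\eta$ can be computed in $O(r\log(2r)\log_2\log_2(R/\eta))$ operations.*

*Proof* For a contiguous principal block $X$ of $A$, of order $p\ge1$, we construct recursively $a(X)\in(\nu(X),\nu(X)+2p\eta]$. For an empty block we put $a=0$. Note that $\nu(X)\le\nu(A)<R$.

Delete a middle index $k$ of $X$. This leaves $X_0=\operatorname{diag}(X',X'')$, where both blocks have order at most $p/2$. By induction, $a_0=\max\{a(X'),a(X'')\}$ satisfies

$$\nu(X_0)\le a_0\le\nu(X)+2(p-1)\eta.$$

Let $c$ be column $k$ of $X$ without its diagonal entry, and define

$$\psi(\xi)=c^T\big(X_0+(a_0+\xi)I\big)^{-1}c-X_{kk}-a_0-\xi.$$

The number $-\psi(\xi)$ is the Schur complement of a positive definite block of $X+(a_0+\xi)I$. Hence $\psi(\xi)\le0$ if and only if $a_0+\xi\ge\nu(X)$. In particular, $\psi(R)\le0$ and $a_0+\xi^*=\max\{a_0,\nu(X)\}$.

The first term of $\psi$ has the form $\sum_i\gamma_i/(\xi+\beta_i)$ with $\gamma_i,\beta_i\ge0$. Therefore $0\le\xi\psi''\le-2\psi'$. By Lemma 4.2, $a(X)=a_0+\hat\xi$ has the required property.

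One positive definite tridiagonal solve gives $u=(X_0+(a_0+\xi)I)^{-1}c$. From it we obtain $\psi(\xi)$ and $\psi'(\xi)=-\|u\|^2-1$ in $O(p)$ operations. The recursion has $O(\log(2r))$ levels, and the orders of the blocks on each level add up to at most $r$. ∎

**Lemma 4.4** *Given $a\in[\nu(A),\nu(A)+2r\eta]$, one can compute $\lambda_U\in(\lambda^*,\lambda^*+(2r+2)\eta]$ in $O(r\log_2\log_2(R/\eta))$ operations.*

*Proof* Take $\psi(\xi)=\|x(a+\xi)\|^2-1$. This function has the form $\sum_i\gamma_i/(\xi+\beta_i)^2-1$ with $\gamma_i,\beta_i\ge0$, and $a+R>\lambda^*$. Hence (10) holds. Two tridiagonal solves give $\psi$ and $\psi'$. Moreover,

$$\lambda^*\le a+\xi^*=\max\{a,\lambda^*\}\le\lambda^*+2r\eta.$$

By Lemma 4.2 we may take $\lambda_U=a+\hat\xi$. ∎

### 4.3 *The standard and the hard case*

A short interval containing $\lambda^*$ is sufficient in both cases. When a direction of negative curvature is needed, it is read from an unsuccessful factorization, as in [15].

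**Lemma 4.5** *Given $\lambda_L<\lambda^*<\lambda_U=\lambda_L+w$, one can compute in $O(r)$ operations a vector $x$ with $\|x\|\le1$ and $q(x)+\delta^*\le w/2$.*

*Proof* Let $p=x(\lambda_U)$, so that $\|p\|\le1$. If $\lambda_L<0$, take $x=p$. Then (6) gives $q(x)+\delta^*\le\lambda_U/2\le w/2$.

Suppose that $\lambda_L\ge0$. We shall choose $z\ne0$ with $z^Tp\ge0$ and set $x=p+\tau z$, where $\tau\ge0$ solves

$$\tau^2\|z\|^2+2\tau z^Tp=1-\|p\|^2.\tag{11}$$

Then $\|x\|=1$, and by (6) it suffices to prove that $\tau^2z^T(A+\lambda_UI)z\le w$. Attempt the $LDL^T$ factorization of $A+\lambda_LI$, and distinguish two cases.

(i) *All pivots are positive.* Then $\|x(\lambda_L)\|>1$. Take

$$z=x(\lambda_L)-p=w(A+\lambda_LI)^{-1}p.$$

We have $z\ne0$, $z^Tp\ge0$ and $\tau\le1$. Since $(A+\lambda_UI)z=w(z+p)$, relation (11) yields

$$\tau^2z^T(A+\lambda_UI)z=w\tau^2(\|z\|^2+z^Tp)\le w.$$

(ii) *The first nonpositive pivot occurs at position $j$.* Let $L_j$ be the unit lower bidiagonal factor of the leading block of order $j$. Take $z=\pm L_j^{-T}e_j$, padded with zeros, with the sign chosen so that $z^Tp\ge0$. Then $z^T(A+\lambda_LI)z$ equals that pivot. Hence, by (11),

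$$\tau^2z^T(A+\lambda_UI)z\le w\tau^2\|z\|^2\le w.\qquad∎$$

## 5. The trial step algorithm

We now assemble the preceding results. Only matrices of order $O(m)$ are factorized.

**Algorithm 1** *Trial step with relative accuracy $\epsilon\in(0,1)$.*

*Step 1:* Apply Lemma 3.1 and set $A:=\Delta^2T$, $b:=\Delta Z^Tg$.

*Step 2:* Reduce the matrix $M$ in (7) to tridiagonal form by Householder transformations, and compute $\mu$ by Lemma 3.2. If $\mu=0$, return $d:=0$. Otherwise set

$$R:=7\mu,\qquad w:=\frac{\epsilon\mu}{2\cdot9^r},\qquad\eta:=\frac{w}{2r+3}.$$

*Step 3:* If $\sigma>0$ and all $s_i^Ty_i>0$, set $a:=0$. Otherwise compute $a$ by Lemma 4.3.

*Step 4:* Compute $\lambda_U$ by Lemma 4.4, set $\lambda_L:=\lambda_U-w$, and compute $x$ by Lemma 4.5.

*Step 5:* If $b\neq0$, replace $x$ by the Cauchy point of (5) if that gives a smaller value of $q$. Return $d:=\Delta Zx$.

The Cauchy point minimizes the model along the negative gradient within the trust region. Step 5 is included to retain the following classical estimate of Powell [17] (see also [9]) for every $\epsilon$.

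**Lemma 5.1** *If $g\ne0$, the Cauchy point $d^C$ of (1) satisfies*

$$\phi(0)-\phi(d^C)\ge\tfrac12\|g\|\min\{\Delta,\|g\|/\|B\|\}.$$

We can now state the main result.

**Theorem 5.2** *Let $m\ge1$, let $B$ be given by (8) with nonzero denominators, and let $G$ be available. For every $g\in\mathbb R^n$, $\Delta>0$ and $\epsilon\in(0,1)$, Algorithm 1 returns a step with $\|d\|\le\Delta$ and*

$$\phi(0)-\phi(d)\ge\max\Big\{(1-\epsilon)\delta^*,\ \tfrac12\|g\|\min\{\Delta,\|g\|/\|B\|\}\Big\}.\tag{12}$$

*It uses $O(mn+m^3+m\log(2m)\,\ell)$ operations, where $\ell=\log_2\log_2(4/\epsilon)$. If $\sigma>0$ and all $s_i^Ty_i>0$, it uses $O(mn+m^3+m\ell)$ operations. The implied constants are absolute.*

*Proof* If $\mu=0$, then $\delta^*=0$ by Lemmas 2.2 and 3.2. This forces $g=0$, and $d=0$ satisfies (12). If $\mu>0$, the same lemmas give

$$\lambda^*\le6\mu<R,\qquad\delta^*\ge\frac{\mu}{4\cdot9^r}.\tag{13}$$

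Since also $4\eta\le R$, the assumptions of Section 4 hold.

If $\sigma>0$ and all $s_i^Ty_i>0$, the BFGS updates preserve positive definiteness, so $\nu(A)=0$. Thus, in both branches of Step 3, the number $a$ is admissible in Lemma 4.4. As $w=(2r+3)\eta$, that lemma gives $\lambda_L<\lambda^*<\lambda_U$. Lemma 4.5 and (13) now yield $\|x\|\le1$ and

$$q(x)+\delta^*\le\frac w2=\frac{\epsilon\mu}{4\cdot9^r}\le\epsilon\delta^*.$$

Step 5 preserves both inequalities. Moreover, $\phi(\Delta Zx)=q(x)$ and $\|\Delta Zx\|=\Delta\|x\|$. Because $g$ lies in the range of $Z$, the Cauchy points of (1) and (5) correspond to each other. Relation (12) follows from Lemma 5.1.

Steps 1, 2 and 5 cost $O(mn+m^3)$ operations. For Steps 3 and 4, observe that $\mu$ cancels from the ratio

$$R/\eta=14(2r+3)9^r/\epsilon.$$

Therefore $\log_2\log_2(R/\eta)=O(\log(2r)+\ell)$. Step 3 costs $O(r^2+r\log(2r)\,\ell)$ operations when Lemma 4.3 is used, and $O(m)$ otherwise. Step 4 costs $O(r^2+r\ell)$. Since $r\le2m+2$, both counts follow. ∎

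For the matrices of [2], the cost is $O(n+\ell)$. If $\lambda_1(B)<0$, then $\delta^*\ge\frac12|\lambda_1(B)|\Delta^2$. Hence (12) also contains the model decrease condition used in second-order convergence theory [9].

The low-memory structure was needed only for the reduction in Step 1 and the shortcut in Step 3. Tridiagonalizing $B$ directly, and always using Lemma 4.3, gives the following result.

**Corollary 5.3** *For any explicitly given symmetric matrix $B$, a feasible step satisfying (3) can be computed in $O(n^3+n\log(2n)\,\ell)$ operations.*

*Remark 5.4* Chan's randomization technique [8] removes the factor $\log(2m)$ in expectation. In Lemma 4.3, treat the two halves in random order, say $X'$ first. If $X''+a(X')I>0$, take $a_0=a(X')$ and omit the second recursive call. For two nonempty halves this happens whenever $\nu(X')\ge\nu(X'')$, hence with probability at least $1/2$. The expected cost satisfies

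$$C(p)\le\tfrac32C(\lfloor p/2\rfloor)+O(p\log_2\log_2(R/\eta)).$$

The expected total is therefore $O(mn+m^3+m\ell)$, and (12) holds in every run.

*Remark 5.5* The term $m^3$ can be replaced by $m^\beta$ for any $\beta$ greater than the exponent of matrix multiplication, with a constant depending on $\beta$. For matrices of order $O(m)$, inverses, null vectors and maximal independent sets of columns cost $O(m^\beta)$ operations [6, Chapter 16]. So do Cholesky factors, by block recursion, and orthogonal reductions to tridiagonal form [19,20].

It remains to evaluate (8) in the reduced coordinates, for which we use a version of the compact representation of [7]. Put $E_i=\sigma I+\sum_{j<i}y_jy_j^T/s_j^Ty_j$. Let $W$ have columns $E_is_i$, and let $C$ be symmetric with $C_{ik}=s_k^TE_is_i$ for $i\le k$. Let $P$ have columns $p_i=B^{(i-1)}s_i$, let $D=\operatorname{diag}(s_i^Tp_i)$, and let $U$ be unit upper triangular with $U_{ji}=p_j^Ts_i/D_{jj}$ for $j\le i$. By (8), $W=PU$ and $C=U^TDU$. Hence $C$ is invertible and

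$$B=E_{m+1}-PD^{-1}P^T=E_{m+1}-WC^{-1}W^T.$$

The last expression requires one inversion and a bounded number of matrix products.

## 6. Optimality results

Bshouty, Mansour, Schieber and Tiwari [4] proved a lower bound of order $\log\log(1/\epsilon)$ for approximating square roots. It does not apply here, since a square root is one of our operations. We show that a step satisfying (3) must approximate a *cube* root over a wide range, and that square roots do not make this cheap.

For fixed $n$, $m$ and $\epsilon$, we regard an algorithm as a computation tree. Each node performs an arithmetic operation or a square root, or branches on the sign of an available number. Arbitrary real constants are allowed, so anything precomputed from $\epsilon$ is free. The depth measures the worst-case number of operations.

**Lemma 6.1** *Let the inputs of a tree of depth $h\ge1$ be real polynomials in $t$ of degree at most $8$. Suppose that, for all $t$ with $\ln t$ in an interval of length $H$, the tree returns $z(t)$ with $\frac18\le z(t)/t^{1/3}\le2$. Then $H\le2^{O(h)}$.*

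*Proof* We first attach polynomials to the tree. Fix a path from the root to a leaf, with $j\le h$ square roots. Represent each number occurring on it as a formal quotient $P/Q$ of polynomials in $t,\rho_1,\dots,\rho_j$. Arithmetic operations follow the rules for fractions. The $i$th square root, applied to $P/Q$, is represented by $\rho_i/Q^2$, where $\rho_i$ stands for $\sqrt{f_i}$ and $f_i=PQ^3$. We always reduce by the relations $\rho_i^2=f_i$.

Give $t$ degree $1$ and $\rho_i$ half the degree of $f_i$. Reduction does not increase degrees, and each operation at most doubles the largest degree of a numerator or denominator. Hence all $P$, $Q$ and $f_i$ have degree at most $16\cdot2^h$.

A polynomial of *level* $i\ge1$ has the form $v=v_0+v_1\rho_i$, where $v_0,v_1$ involve only $t,\rho_1,\dots,\rho_{i-1}$. Call

$$v_0,\qquad v_1,\qquad f_i,\qquad v_0^2-v_1^2f_i\tag{14}$$

its children, of level $i-1$. Regard all numerators and denominators on the path as having level $j$, and consider them together with all their descendants. Those of level $0$ are polynomials in $t$ of degree at most $K_0=16\cdot4^h$. There are at most $3^h$ paths. Over the whole tree, the nonzero polynomials of level $0$ therefore have $N\le2^{O(h)}$ complex roots.

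If $H\le2(N+1)$, we are done. Otherwise the given range of $\ln t$ contains an interval $J$, with

$$|J|\ge H/(N+1)-2,\tag{15}$$

whose distance from $\ln|\zeta|$ is at least $1$ for each nonzero root $\zeta$.

Choose a point of $J$ and consider the path that it follows. We claim that every polynomial attached to this path is real-valued and has constant sign, possibly zero, on $J$. This is clear at level $0$. If it holds at level $i-1$, then $f_i\ge0$ throughout $J$, because this is true at the chosen point. Furthermore, the sign of $v_0+v_1\sqrt{f_i}$ is determined by the signs of the four children (14). This proves the claim. In particular, all points of $J$ follow the same path.

Call a nonvanishing function $v$ *$(K,i)$-regular* if, on $J$, $\ln|v|$ differs by at most $K$ from a piecewise linear function of $\ln t$ with at most $K$ breakpoints and with slopes in $2^{-i}\mathbb Z$. We show that each polynomial of level $i$ attached to the path is either zero on $J$ or $(8^iK_0,i)$-regular.

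At level $0$, each factor $|t-\zeta|$ lies between $1-e^{-1}$ and $1+e^{-1}$ times $\max\{t,|\zeta|\}$. The same argument attains this maximum throughout $J$. This proves the assertion for $i=0$.

For the induction step, put $K=8^{i-1}K_0$ and $F=|v_0|+|v_1|\sqrt{f_i}$. As all signs are constant, a nonvanishing $v$ satisfies on the whole of $J$ either

$$|v|=F\qquad\text{or}\qquad|v|=|v_0^2-v_1^2f_i|/F.$$

Now $\ln F$ is within $\ln2$ of $\max\{\ln|v_0|,\ \ln|v_1|+\frac12\ln f_i\}$, where vanishing terms are omitted. The two piecewise linear approximants have at most $3K$ breakpoints together, and taking their maximum adds at most $3K+1$. Thus $F$ is $(7K,i)$-regular and $v$ is $(8K,i)$-regular.

It follows that the output $z=P/Q$ is $(K_1,h)$-regular with $K_1=2\cdot8^hK_0$. Its approximant has a linear piece of length at least $|J|/(K_1+1)$. The slope of this piece belongs to $2^{-h}\mathbb Z$, so it differs from $1/3$ by at least $2^{-h}/3$. Since $|\ln z-\frac13\ln t|\le3$, we obtain

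$$\frac{2^{-h}}3\cdot\frac{|J|}{K_1+1}\le2(K_1+3).$$

Together with (15), this gives $H\le2^{O(h)}$. ∎

**Theorem 6.2** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $n\ge2$, $m\ge1$ and $0<\epsilon\le\epsilon_0$. Suppose that a computation tree with inputs $\sigma,\Delta,\Psi,G$ returns a feasible step satisfying (3) whenever all $s_i^Ty_i>0$ and $\sigma=s_1^Ty_1/s_1^Ts_1$. Then its depth is at least $c\log\log(1/\epsilon)$.*

*Proof* For $(8\epsilon)^{3/4}\le t\le1/2$, take $\Delta=1$ and

$$g=-(1,t,0,\dots,0)^T,\qquad s_i=(t,1,0,\dots,0)^T,\qquad y_i=(t,t^4,0,\dots,0)^T$$

for every $i$. Then $\sigma=t^2$, and all inputs are polynomials in $t$ of degree at most $8$. Direct substitution in (8) gives $B^{(1)}=\operatorname{diag}(1,t^4,t^2,\dots,t^2)$. The remaining updates leave this matrix unchanged, since it already maps $s_i$ to $y_i$.

A feasible $d$ satisfies $1-d_1\ge d_2^2/2$. Therefore

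$$\phi(d)+\tfrac12\ge\tfrac12(1-d_1)^2-td_2\ge\tfrac18d_2^4-td_2.\tag{16}$$

In particular, $\delta^*\le\frac12+t\le1$. On the other hand, with $u=t^{1/3}$, the feasible point $\bar d=(\sqrt{1-u^2},u,0,\dots,0)^T$ satisfies

$$\phi(\bar d)+\tfrac12\le\tfrac12u^4-u^4+\tfrac12u^{14}\le-\tfrac14u^4.$$

Since $\epsilon\le u^4/8$, every step satisfying (3) has $\phi(d)+\frac12\le-u^4/8$. Writing $d_2=\gamma u$ in (16), we find $\gamma^4-8\gamma+1\le0$, and hence $\frac18\le\gamma\le2$.

Lemma 6.1, applied to the output $d_2$, shows that the depth $h$ satisfies

$$\tfrac34\ln\frac1{8\epsilon}-\ln2\le2^{O(h)}.$$

The assertion follows. ∎

A solver must also write the $n$ entries of the step. If this work is counted, Theorems 5.2 and 6.2 show that for each fixed $m$, and in particular for the two methods of [2], the worst-case cost of attaining (3) is $\Theta(n+\log\log(1/\epsilon))$ for $n\ge2$ and small $\epsilon$.

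## 7. Conclusions

The decrease estimate of [2] has been strengthened to any prescribed fraction $1-\epsilon$ of the optimal decrease, and extended from one or two stored pairs to arbitrary memory. The operation count depends only on $n$, $m$ and $\epsilon$, also for indefinite matrices and in the hard case. For fixed $m$ it is optimal up to a constant factor. We have not proved that its dependence on $m$ is optimal. The analysis concerns exact real arithmetic, and we make no claim about rounding errors, bit complexity or practical running time.

## References

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda, *Solving the trust-region subproblem by a generalized eigenvalue problem*, SIAM J. Optim. 27 (2017), pp. 269–291.

[2] M.S. Apostolopoulou, D.G. Sotiropoulos, and P. Pintelas, *Solving the quadratic trust-region subproblem in a low-memory BFGS framework*, Optim. Methods Softw. 23 (2008), pp. 651–674.

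[3] J. Brust, J.B. Erway, and R.F. Marcia, *On solving L-SR1 trust-region subproblems*, Comput. Optim. Appl. 66 (2017), pp. 245–266.

[4] N. Bshouty, Y. Mansour, B. Schieber, and P. Tiwari, *A tight bound for approximating the square root*, Inform. Process. Lett. 63 (1997), pp. 211–213.

[5] O. Burdakov, L. Gong, S. Zikrin, and Y. Yuan, *On efficiently combining limited-memory and trust-region techniques*, Math. Program. Comput. 9 (2017), pp. 101–134.

[6] P. Bürgisser, M. Clausen, and M.A. Shokrollahi, *Algebraic Complexity Theory*, Springer, Berlin, 1997.

[7] R. Byrd, J. Nocedal, and R. Schnabel, *Representations of quasi-Newton matrices and their use in limited memory methods*, Math. Program. 63 (1994), pp. 129–156.

[8] T.M. Chan, *Geometric applications of a randomized optimization technique*, Discrete Comput. Geom. 22 (1999), pp. 547–567.

[9] A. Conn, N. Gould, and P. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

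[10] J.B. Erway and R.F. Marcia, *MSS: MATLAB software for L-BFGS trust-region subproblems for large-scale optimization*, arXiv:1212.1525.

[11] A. Forsgren, P. Gill, and W. Murray, *Computing modified Newton directions using a partial Cholesky factorization*, SIAM J. Sci. Comput. 16 (1995), pp. 139–150.

[12] N. Gould, S. Lucidi, M. Roma, and P. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim. 9 (1999), pp. 504–525.

[13] M. Gu and S. Eisenstat, *A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem*, SIAM J. Matrix Anal. Appl. 16 (1995), pp. 172–191.

[14] E. Hazan and T. Koren, *A linear-time algorithm for trust region problems*, Math. Program. 158 (2016), pp. 363–381.

[15] J. Moré and D. Sorensen, *Computing a trust region step*, SIAM J. Sci. Stat. Comput. 4 (1983), pp. 553–572.

[16] V. Pan and Z. Chen, *The complexity of the matrix eigenproblem*, in *Proceedings of the 31st ACM Symposium on Theory of Computing*, 1999, pp. 507–516.

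[17] M. Powell, *Convergence properties of a class of minimization algorithms*, in *Nonlinear Programming 2*, Academic Press, New York, 1975, pp. 1–27.

[18] F. Rendl and H. Wolkowicz, *A semidefinite framework for trust region subproblems with applications to large scale minimization*, Math. Program. 77 (1997), pp. 273–299.

[19] A. Schönhage, *Unitäre Transformationen großer Matrizen*, Numer. Math. 20 (1972/73), pp. 409–417.

[20] A. Sobczyk, *Deterministic complexity analysis of Hermitian eigenproblems*, arXiv:2410.21550.

[21] Y. Ye, *A new complexity result on minimization of a quadratic function with a sphere constraint*, in *Recent Advances in Global Optimization*, Princeton University Press, 1992, pp. 19–31.

[22] Y. Ye, *Combining binary search and Newton's method to compute real roots for a class of real functions*, J. Complexity 10 (1994), pp. 271–280.

[23] Y. Yuan, *On the truncated conjugate gradient method*, Math. Program. 87 (2000), pp. 561–573.
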